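# Uniform Consistency of Ridge Regression in the Functional Concurrent Model: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Manrique, Hilgert, Crambes and Mas stated that the ridge estimator in the functional concurrent model is uniformly consistent on the real line when $\sqrt n\ll\lambda_n\ll n$, under moment, nondegeneracy and decay hypotheses. This statement is false: for each such sequence there is a model with bounded curves that satisfies all their hypotheses and whose error tends to infinity almost surely. We give a short proof of a corrected theorem, in which $\sqrt n$ is replaced by the supremum norm of the sum of the noise-covariate products and the decay hypothesis is dropped. The original range of $\lambda_n$ is recovered when the covariate and the noise are both Gaussian. For every model allowed by the original statement, consistency holds after an explicit data-dependent term is added to $\lambda_n$.

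**Keywords:** ridge regression; functional data; concurrent model; uniform consistency; counterexample.

## 1 Introduction

When the covariate and the response of a regression are both curves, the simplest link between them acts one time point at a time. It is called the Functional Concurrent Model (FCM),

$$Y(t)=\beta(t)X(t)+\epsilon(t),\qquad t\in\mathbb R, \tag{1}$$

where the deterministic function $\beta$ is unknown, $X$ is the covariate and $\epsilon$ is the noise. See Ramsay and Silverman [2005], and Hastie and Tibshirani [1993] for the wider class of varying coefficient models.

Manrique et al. [2015] introduced a ridge estimator of $\beta$. Their main theorem, given with a sketch of proof, asserts that it converges in the supremum norm over the whole line. Manrique et al. [2018] later obtained convergence in probability with rates. To the best of our knowledge that article measures the error in $L^2$, a norm which our counterexamples do not concern. Basu and Otto [2026] develop supremum norm inference for the FCM on $[0,1]$, assuming Hölder paths and a covariate variance bounded away from zero. On the whole line, with curves vanishing at infinity, no such lower bound is available.

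The purpose of this note is to find a simple proof of uniform consistency. **The 2015 theorem cannot be proved as stated, because it is false** (Section 4). We know of no earlier counterexample. What we prove in its place is the following.

- The conclusion holds under a corrected condition on the regularization parameter, and without the original decay hypothesis (Theorem 3.1). The proof consists of one inequality and the scalar law of large numbers.
- The original condition on the parameter suffices if $X$ and $\epsilon$ are Gaussian, or if $\epsilon X$ has a square integrable Sobolev norm (Proposition 3.2).
- With no added assumption on the model, the conclusion holds for an explicit parameter computed from the sample (Corollary 3.3). No deterministic sequence works for all these models.

## 2 General Hypotheses and Estimator

We write $C_0(\mathbb R)$ for the continuous real functions that tend to zero at infinity, and $\|\cdot\|$ for the supremum norm. The following hypotheses are those of Manrique et al. [2015], and are always in force.

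### General Hypotheses of FCM

**(H1)** $X$ and $\epsilon$ are independent centered random elements of $C_0(\mathbb R)$ with integrable norms.

**(H2)** $\beta\in C_0(\mathbb R)$.

**(H3)** $\mathbb E\|X\|^2<\infty$.

### The Estimator

Given i.i.d. observations $(X_i,Y_i)$ from (1) and $\lambda_n>0$, put

$$V_n=\sum_{i=1}^nX_i^2,\qquad S_n=\sum_{i=1}^n\epsilon_iX_i,\qquad \hat\beta_n=\frac{\sum_{i=1}^nX_iY_i}{V_n+\lambda_n}.$$

As in the 2015 paper, the error splits into a noise term and a bias term:

$$\hat\beta_n-\beta=\frac{S_n}{V_n+\lambda_n}-B_n,\qquad B_n=\frac{\lambda_n\beta}{V_n+\lambda_n}. \tag{2}$$

Theorem 3.1 of that paper, which we call the *original statement*, asserts that $\|\hat\beta_n-\beta\|\to0$ in probability under three further hypotheses.

**(A1)** $(\lambda_n)$ is deterministic, $\lambda_n/n\to0$ and $\sqrt n/\lambda_n\to0$.

**(A2)** $\mathbb EX(t)^2>0$ for every $t$.

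**(A3)** For some numbers $D_k>0$, one has $|\beta(t)|\le1/k$ when $|t|>D_k$, and $(\lambda_k/k)\big/\inf_{|t|\le D_k}\mathbb EX(t)^2\to0$.

## 3 Asymptotic Properties

**Theorem 3.1.** *Let $\lambda_n>0$ be deterministic or depend on the sample. Assume (H1)–(H3) and*

**(B1)** *$\lambda_n/n\to0$ and $\|S_n\|/\lambda_n\to0$ in probability,*

**(B2)** *$\mathbb EX(t)^2>0$ whenever $\beta(t)\neq0$.*

*Then $\|\hat\beta_n-\beta\|\to0$ in probability.*

*Proof.* Fix $\eta>0$. The set $K=\{t:|\beta(t)|\ge\eta\}$ is compact, and $|B_n|\le|\beta|<\eta$ outside it. Hence (2) gives

$$\|\hat\beta_n-\beta\|\le\frac{\|S_n\|}{\lambda_n}+\eta+\frac{\lambda_n\|\beta\|}{\lambda_n+\min_KV_n}, \tag{3}$$

the last term being omitted if $K$ is empty. By (B2), continuity of $X$ and monotone convergence, each point of $K$ lies in an open interval $U$ with $\mathbb E\inf_UX^2>0$. Cover $K$ by finitely many of these, $U_1,\dots,U_m$. The scalar strong law of large numbers gives

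$$\frac1n\min_KV_n\ \ge\ \min_{l\le m}\frac1n\sum_{i=1}^n\inf_{U_l}X_i^2\ \xrightarrow{\text{a.s.}}\ \min_{l\le m}\mathbb E\inf_{U_l}X^2>0. \tag{4}$$

By (B1), the first and last terms of (3) therefore tend to zero in probability, and $\eta$ is arbitrary. ∎

The covering in (4) is the classical device of Wald [1949].

### 3.1 Comments about the Hypotheses

**Hypothesis (B2).** It is weaker than (A2). It is also necessary, since $\mathbb EX(t)^2=0$ forces $\hat\beta_n(t)=0$, as the 2015 paper observes.

**Hypothesis (A3).** If $\lambda_n=o(n)$ is deterministic and (B2) holds, the proof above shows that $\|B_n\|\to0$ almost surely. Consistency is then equivalent to $\|S_n/(V_n+\lambda_n)\|\to0$ in probability. This condition does not involve $\beta$, so a decay assumption on $\beta$ is neither needed nor helpful.

**Hypothesis (B1).** For deterministic $\lambda_n$ and $\beta\ne0$, the first half is necessary. Indeed, suppose $\lambda_n/n\ge c>0$ along a subsequence, and take $t$ with $\beta(t)\neq0$. Along that subsequence, almost surely,

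$$\limsup|\hat\beta_n(t)|\le|\beta(t)|\,\frac{\mathbb EX(t)^2}{\mathbb EX(t)^2+c}<|\beta(t)|.$$

The second half repairs the gap in the original sketch, which disposes of the noise term by the strong law. That law gives only $\|S_n\|=o(n)$, while the denominator $V_n(t)+\lambda_n$ falls to $\lambda_n$ as $|t|\to\infty$.

To verify (B1) we use two textbook results.

*Strong law in a separable Banach space* (Mourier's theorem; Ledoux and Talagrand [1991, Ch. 7]). If the $Z_i$ are i.i.d. and centered with $\mathbb E\|Z_1\|<\infty$, then $\|Z_1+\dots+Z_n\|/n\to0$ almost surely and, by uniform integrability, in mean.

*Sudakov–Fernique inequality* (Adler and Taylor [2007, Ch. 2]). If $F$ and $G$ are centered Gaussian processes with bounded continuous paths, and $\mathbb E(F(t)-F(s))^2\le\mathbb E(G(t)-G(s))^2$ for all $s,t$, then $\mathbb E\sup F\le\mathbb E\sup G$.

**Proposition 3.2.** *Let $\rho_n=\mathbb E\|S_n\|$. Then $\rho_n=o(n)$, and every deterministic sequence with $\rho_n\ll\lambda_n\ll n$ satisfies (B1). Moreover $\rho_n=O(\sqrt n)$, so that (A1) implies (B1), in each of these cases:*

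*(i) $\epsilon X$ takes values in the Sobolev space $H^1(\mathbb R)$ and $\mathbb E\|\epsilon X\|_{H^1}^2<\infty$;*

*(ii) $X$ and $\epsilon$ are Gaussian.*

*Proof.* By (H1), $\epsilon X$ is centered with integrable norm. The first sentence follows from the Banach space strong law and Markov's inequality.

(i) For $f\in H^1$ we have $f(t)^2=2\int_{-\infty}^tff'\le\int(f^2+f'^2)=\|f\|_{H^1}^2$. Thus $\rho_n^2\le\mathbb E\|S_n\|_{H^1}^2=n\,\mathbb E\|\epsilon X\|_{H^1}^2$.

(ii) We follow the usual proof of the inequality of Chevet [1978]. Put $L^2=\sum_i\|X_i\|^2$ and $\sigma^2=\sup_t\mathbb E\epsilon(t)^2<\infty$. Take a copy $\epsilon$ of the noise and standard normal variables $g_1,\dots,g_n$, independent of each other and of the sample, and set

$$G=\sqrt2\Big(L\epsilon+\sigma\sum_ig_iX_i\Big).$$

Given the $X_i$, both $S_n$ and $G$ are centered Gaussian processes. The increment

$$S_n(t)-S_n(s)=\sum_iX_i(t)\big(\epsilon_i(t)-\epsilon_i(s)\big)+\sum_i\epsilon_i(s)\big(X_i(t)-X_i(s)\big)$$

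has conditional variance at most $2L^2\,\mathbb E(\epsilon(t)-\epsilon(s))^2+2\sigma^2\sum_i(X_i(t)-X_i(s))^2$, which is that of $G(t)-G(s)$. Since $S_n$ vanishes at infinity, $\|S_n\|\le\sup S_n+\sup(-S_n)$. Symmetry and the Sudakov–Fernique inequality then give $\rho_n\le2\,\mathbb E\|G\|$.

Finally, $\mathbb EL\le(n\,\mathbb E\|X\|^2)^{1/2}$. Given the $g_i$, the sum $\sum_ig_iX_i$ has the law of $(\sum_ig_i^2)^{1/2}X$, so its expected norm is at most $\sqrt n\,\mathbb E\|X\|$. Hence $\mathbb E\|G\|=O(\sqrt n)$. ∎

### 3.2 Further Results

The threshold $\rho_n$ depends on the unknown law, but it can be replaced by a statistic. With indices read modulo $n$, define

$$R_n=\frac1n\sum_{k=0}^{n-1}\left(\Big\|\sum_{i=1}^nY_iX_{i+k}\Big\|+\Big\|\sum_{i=1}^nX_iX_{i+k}\Big\|\right).$$

Permutations have been used to select a penalty by Sabourin et al. [2015], and invariance under cyclic shifts underlies the test of Lei and Bickel [2021]. The colouring used below is a standard way to handle partly dependent sums (Janson [2004]).

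**Corollary 3.3.** *Assume (H1)–(H3) and (B2), and let $\lambda_n=o(n)$ be positive and deterministic. The estimator computed with the parameter*

$$\hat\lambda_n=\lambda_n+\sqrt{nR_n}$$

*satisfies $\|\hat\beta_n-\beta\|\to0$ in probability.*

*Proof.* We check the two halves of (B1) for $\hat\lambda_n$.

First, $\mathbb ER_n=o(n)$. The term $k=0$ contributes at most $\mathbb E\|XY\|+\mathbb E\|X\|^2<\infty$. For $k\ne0$, the graph joining $i$ to $i\pm k$ has degree at most two, so it has a proper colouring with three colours. Within one colour the pairs $\{i,i+k\}$ are disjoint. The corresponding terms $Y_iX_{i+k}$ are therefore i.i.d. copies of $YX'$, where $X'$ is a copy of $X$ independent of $Y$.

The product $YX'$ is centered with integrable norm, so the expected norm $r_m$ of a sum of $m$ copies is $o(m)$. Hence, uniformly in $k\ne0$,

$$\mathbb E\Big\|\sum_iY_iX_{i+k}\Big\|\le3\max_{m\le n}r_m=o(n).$$

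The same argument applies to $X_iX_{i+k}$. Thus $R_n/n$ and $\hat\lambda_n/n$ tend to zero in probability.

Second, let $W_k=\|\sum_i\epsilon_iX_{i+k}\|$, and let $\overline W$ be the average of $W_0,\dots,W_{n-1}$. Shifting the $X_i$ cyclically while fixing the $\epsilon_i$ preserves their joint law and shifts the $W_k$. So the ratios $W_k/\overline W$, with $0/0=0$, all have the same law. Their average is at most one, and so $Q_n=W_0/\overline W$ satisfies $\mathbb EQ_n\le1$.

Now $W_0=\|S_n\|$, and $\epsilon_i=Y_i-\beta X_i$ gives $\overline W\le(1+\|\beta\|)R_n$. Consequently

$$\frac{\|S_n\|}{\hat\lambda_n}\le(1+\|\beta\|)\,Q_n\sqrt{R_n/n}\ \xrightarrow{\ \mathrm P\ }\ 0.\qquad∎$$

Alternatively, one can keep the original parameter and change the norm. Part (ii) below is a result of the kind treated by Manrique et al. [2018], and we claim no novelty for its statement.

**Corollary 3.4.** *Assume (H1)–(H3), and let $\lambda_n=o(n)$ be positive and deterministic.*

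*(i) If $\mathbb EX(t)^2>0$ on a compact set $K$, then $\sup_K|\hat\beta_n-\beta|\to0$ almost surely.*

*(ii) If (A1) and (B2) hold, $\beta\in L^2$ and $\mathbb E\|\epsilon X\|_{L^2}^2<\infty$, then $\|\hat\beta_n-\beta\|_{L^2}\to0$ in probability.*

*Proof.* (i) The error on $K$ is at most $(\|S_n\|+\lambda_n\|\beta\|)/\min_KV_n$. The numerator is $o(n)$ almost surely, and (4) applies to this $K$.

(ii) We have $\mathbb E\|S_n/\lambda_n\|_{L^2}^2=n\lambda_n^{-2}\,\mathbb E\|\epsilon X\|_{L^2}^2\to0$. Also $|B_n|\le|\beta|$ and $\|B_n\|\to0$ almost surely, so $\|B_n\|_{L^2}\to0$ almost surely by dominated convergence. Now use (2). ∎

## 4 Counterexamples

Write $\delta_n=\lambda_n/n$. A *sign* is a random variable uniform on $\{-1,1\}$. Both examples evaluate the error at points where $V_n=\lambda_n$.

**Counterexample 1.** This one has bounded curves and applies to every sequence allowed by (A1). It uses independent signs with slowly decreasing amplitudes, the familiar reason why the central limit theorem fails in $c_0$ (see Ledoux and Talagrand [1991, Ch. 10]).

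**Proposition 4.1.** *Let $\lambda_n=o(n)$ be positive and deterministic, and let $\beta$ be continuous with compact support. There are uniformly bounded $X$ and $\epsilon$ for which (H1)–(H3), (A2) and (A3) hold and $\|\hat\beta_n-\beta\|\to\infty$ almost surely.*

*Proof.* Since $\delta_n\to0$, there is a strictly positive $a\in C_0(\mathbb R)$ equal to $\sqrt{\delta_n}$ on $[4^n,2\cdot4^n]$ for every $n\ge1$. Let $\xi$ and $w(k)$, $k\in\mathbb Z$, be independent signs, and extend $w$ to $\mathbb R$ by linear interpolation. Set

$$X=\xi a,\qquad\epsilon=\sqrt a\,w.$$

Hypotheses (H1)–(H3) and (A2) are immediate. Hypothesis (A3) holds with a constant $D_k=D$ such that $[-D,D]$ contains the support of $\beta$.

Let $(\xi_i,w_i)$ generate the $i$th observation, and let $I_n$ be the set of the $4^n$ integers in $[4^n,2\cdot4^n)$. For large $n$ and $k\in I_n$ we have $\beta(k)=0$ and $V_n(k)=\lambda_n$, so

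$$\hat\beta_n(k)-\beta(k)=\frac{\delta_n^{-1/4}}{2}\cdot\frac1n\sum_{i=1}^n\xi_iw_i(k).$$

Given the $\xi_i$, the events $\{w_i(k)=\xi_i\text{ for all }i\le n\}$, $k\in I_n$, are independent and each has probability $2^{-n}$. The probability that none occurs is $(1-2^{-n})^{4^n}\le e^{-2^n}$. By the Borel–Cantelli lemma, almost surely $\|\hat\beta_n-\beta\|\ge\delta_n^{-1/4}/2$ for all large $n$. ∎

Taking any sequence that satisfies (A1) disproves the original statement. The same example disproves Corollary 3.4 of Manrique et al. [2015], which assumes (A1), a compactly supported $\beta$, and $\mathbb EX^2$ bounded below on that support.

Their Corollary 3.5 assumes in addition that all curves are supported in a fixed compact set. To disprove it, compose $\beta$, $X$ and $\epsilon$ with a homeomorphism from $(-1,1)$ onto $\mathbb R$ and extend them by zero. Its hypotheses then hold with the compact set $[-1,1]$, and the error is unchanged.

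**Counterexample 2.** Heavy tails alone also cause failure. This happens even with the exponential decay and the parameter $\lambda_n=\sqrt n\log n$ $(n\ge2)$ used in Proposition 3.2 of the 2015 paper.

**Proposition 4.2.** *Let $\xi$ be a sign, and let $\zeta$ be an independent stable variable with characteristic function $e^{-|u|^{5/4}}$. Put*

$$\beta(t)=e^{-5|t|},\qquad X(t)=\xi e^{-|t|},\qquad\epsilon(t)=\frac{\zeta}{1+t^2},\qquad\lambda_n=\sqrt n\log n.$$

*Then (H1)–(H3) and (A1)–(A3) hold, and $\|\hat\beta_n-\beta\|\to\infty$ in probability.*

*Proof.* The variable $\zeta$ is symmetric and integrable, so only (A3) needs checking. It holds with $D_k=1+\frac15\log k$, because $\delta_ke^{2D_k}=e^2k^{-1/10}\log k\to0$.

At $t_n=\frac12\log(1/\delta_n)=O(\log n)$ we have $V_n(t_n)=\lambda_n$. Since $\sum_{i\le n}\xi_i\zeta_i$ has the law of $n^{4/5}\zeta$, the noise term of (2) at $t_n$ has the law of

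$$\frac{n^{1/20}}{2\sqrt{\log n}\,(1+t_n^2)}\;\zeta.$$

The coefficient tends to infinity, $\zeta\ne0$ almost surely, and $|B_n|\le1$. ∎

## 5 Conclusions

Under (H1)–(H3) and (B2), the bias of the ridge estimator vanishes uniformly for every deterministic $\lambda_n=o(n)$, by an elementary argument that needs no decay hypothesis. The original statement fails because $\lambda_n\gg\sqrt n$ does not control the noise in the supremum norm. Its conclusion holds if $\mathbb E\|S_n\|\ll\lambda_n\ll n$, or if $\sqrt{nR_n}$ is added to the parameter.

We have not studied rates of convergence or the finite sample behaviour of this data-dependent choice.
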